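\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{fact}[subsection]{Fact}
\newtheorem{remark}[subsection]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Constrained quantization on submanifolds]{Constrained quantization on $C^{1,\gamma}$ submanifolds:\\ sharp exponents for curves and in low codimension}
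\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In constrained quantization, a probability measure $P$ on $\R^k$ is approximated by $n$ points of a prescribed set $S$. Pandey and Roychowdhury asked how the smoothness of $S$ affects the constrained quantization dimension, and what regularity makes it equal to the dimension of $S$. We study these questions for the squared Euclidean distance, for compactly supported absolutely continuous $P$, and for compact $s$-dimensional $C^{1,\gamma}$ submanifolds $S$ without boundary, where $1\le s<k$ and $0<\gamma\le1$. If $s=1$ or $k\le 2s+1$, we prove that the possible values $D$ of the dimension are exactly those with
\[
\frac{2s\gamma}{1+\gamma}\le D\le\sum_{l=0}^{k-2}\Big(\frac{1-\gamma}2\Big)^{\lfloor l/s\rfloor}.
\]
All of them occur for the uniform distribution on a cube, and the upper bound holds for singular measures too. For all $s<k$, the equality $D=s$ is guaranteed if and only if $\gamma=1$, and $D$ can exceed $s$ if and only if $\gamma<1$ and $k\ge s+2$. For $s\ge2$, $k>2s+1$ and $\gamma<1$, we bound the largest dimension from both sides but do not determine it.
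\end{abstract}

\maketitle

\section{Introduction}

A quantizer replaces a random vector by one of finitely many representatives. When the representatives are unrestricted, the decay of the optimal error is classical \cite{BW,GL}. Pandey and Roychowdhury \cite{PR} introduced a quantization dimension for the problem in which they must lie in a given set, called the \emph{constraint}.

Throughout, $P$ is a compactly supported Borel probability measure on $\R^k$, the constraint $S\subset\R^k$ is nonempty and compact, and $d(x,A)$ is the Euclidean distance from $x$ to $A$. The \emph{$n$th constrained quantization error} is
\[
V_n=\inf\Big\{\int d(x,\alpha)^2\,dP(x):\alpha\subseteq S,\ 1\le\card(\alpha)\le n\Big\}.
\]
Taking finer and finer nets in $S$ shows that $V_n\to V_\infty:=\int d(x,S)^2\,dP(x)$. The \emph{lower} and \emph{upper constrained quantization dimensions} are
\[
\underline D(P;S)=\liminf_{n\to\infty}\frac{2\log n}{-\log(V_n-V_\infty)},\qquad
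\overline D(P;S)=\limsup_{n\to\infty}\frac{2\log n}{-\log(V_n-V_\infty)},
\]
and their common value, if there is one, is $D(P;S)$. If $V_n=V_\infty$ for some $n$, both are taken to be zero. Otherwise $V_n$ is strictly decreasing, as \cite{PR} requires: an optimal set exists by compactness, and adding a suitable point of a countable dense subset of $S$ improves it.

\begin{defi}
Let $1\le s<k$ be integers and $0<\gamma\le1$. We denote by $\M(s,k,\gamma)$ the class of compact embedded $s$-dimensional $C^{1,\gamma}$ submanifolds of $\R^k$ without boundary. We write
\[
m=k-1,\qquad p=1+\gamma,\qquad q=\frac{1-\gamma}2=1-\frac p2,
\]
and, with the convention $0^0=1$,
\[
\Gamma=\Gamma(s,k,\gamma)=\sum_{l=0}^{m-1}q^{\lfloor l/s\rfloor}.
\]
We call $P$ \emph{nonsingular} if its absolutely continuous part is nonzero.
\end{defi}

The main result is the following.

\begin{theorem}\label{main}
Assume that $s=1$ or $k\le2s+1$.
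\begin{enumerate}
\item For every $S\in\M(s,k,\gamma)$ and every compactly supported $P$, we have $\overline D(P;S)\le\Gamma$. If $P$ is nonsingular, then also $\underline D(P;S)\ge 2s\gamma/(1+\gamma)$.
\item Let $P$ be uniform on a $k$-dimensional cube. Every number in the interval
\[
\Big[\frac{2s\gamma}{1+\gamma},\ \Gamma\Big]
\]
equals $D(P;S)$ for some embedded sphere $S\in\M(s,k,\gamma)$ disjoint from the cube.
\end{enumerate}
\end{theorem}

Thus the largest dimension for a closed $C^{1,\gamma}$ curve in $\R^k$ is
\[
1+q+\dots+q^{k-2}=\frac2{1+\gamma}\Big(1-\Big(\frac{1-\gamma}2\Big)^{k-1}\Big),
\]
and for $k\le2s+1$ the largest dimension is $s+q(k-s-1)$. To state what we prove for arbitrary $s$ and $k$, put
\[
\bar q=\frac{sq}{1+(s-1)q},\qquad \Gamma_1=\frac{2s}{p}\,(1-\bar q^{\,m}),\qquad \Gamma_2=s+q(m-s),\qquad \Gamma^*=\min\{\Gamma_1,\Gamma_2\}.
\]

\begin{theorem}\label{general}
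Let $1\le s<k$ and $0<\gamma\le1$.
\begin{enumerate}
\item For every $S\in\M(s,k,\gamma)$ and every compactly supported $P$, we have $\overline D(P;S)\le\Gamma^*$. If $\gamma<1$ and $k\ge s+2$, then $V_n-V_\infty=O(n^{-2/\Gamma^*})$.
\item If $P$ is uniform on a $k$-dimensional cube, then $\underline D(P;S)\ge\Gamma$ for some $S\in\M(s,k,\gamma)$.
\item The equality $D(P;S)=s$ holds for all $S\in\M(s,k,\gamma)$ and all compactly supported nonsingular $P$ if and only if $\gamma=1$. The inequality $\overline D(P;S)\le s$ holds for all of them if and only if $\gamma=1$ or $k=s+1$.
\end{enumerate}
\end{theorem}

\subsection{Motivation and Work Done}
The first open problem of \cite[Section~7]{PR} asks how the geometry of $S$, including its dimension and smoothness, governs the quantization rate. It asks in particular whether some regularity forces $D$ to be the dimension of $S$. Theorem~\ref{general} identifies $C^{1,1}$ as the threshold on the H\"older scale. For curves, and for $k\le 2s+1$, Theorem~\ref{main} lists all the values that occur below the threshold. The answer involves the ambient dimension: for $\gamma<1$, each extra dimension raises the largest possible $D$ for a curve.

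A helix in $\R^3$ suggests why $D$ can exceed $s$. Take an axis of unit length, pitch $h^{1/2}$ and radius $h^{p/2}$. The $C^{1,\gamma}$ norm stays bounded as $h\to0$. From unit distance, and with tolerance $h$, the helix looks like a cylinder. Reproducing it takes about $h^{-q/2}$ points on each of $h^{-1/2}$ turns, which corresponds to $D=1+q$. Our extremal constraints iterate this effect in all available directions.

The main difficulty is the matching upper bound. The Voronoi regions of points of $S$ can be very eccentric, and their shapes and orientations vary. We attach to each region that cannot be discarded an ellipsoid and a multiple of its polar. This gives a packing inequality at every scale. For curves, the shape of a region determines the scale at which it is counted. In low codimension, we show that no such region is too thin, and then apply the Cauchy--Schwarz inequality.

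\subsection{Relation to the quantization and convex approximation literature}
Explicit optimal sets for particular constraints are computed in \cite{PR,BCDRV}. In \cite{PR2} the admissible set grows with $n$, which is a different problem. The closest general work is that of Qian \cite{Q}. The upper estimate there gives $\overline D\le2s$ in our setting. The lower estimates there assume a growth condition for the distance, which is verified for convex and uniformly prox-regular constraints. The case $\gamma=1$ of our theorems is elementary and close to those results, and we claim no novelty for it.

The theorems of Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI} approximate a convex body in $\R^k$ within $h$ by a polytope with $O(h^{-(k-1)/2})$ facets or vertices. Corollary~\ref{hull} lowers the exponent for vertices when the body is the convex hull of a submanifold of codimension at least two.

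Several of our tools come from convexity. Pairing a region with its polar is used for polytope approximation by Arya, da Fonseca and Mount \cite{AFM}. The map in Lemma~\ref{packing} is an anisotropic form of Minty's parametrization of a monotone set \cite{Mi}. Repeatedly dropping a fraction of the vertices is an idea of Reisner, Sch\"utt and Werner \cite{RSW}. Among our examples, the successive corrugations recall Nash's construction \cite{N}, and the exponent $2\gamma/(1+\gamma)$ arises from fractal curvature measures in the work of Cristina and Merlin on Hilbert geometries \cite{CM}.

\subsection{Delineation}
Section~\ref{prelim} contains the elementary bounds. Section~\ref{voronoi} reduces upper bounds to a count of Voronoi regions and proves the packing inequality. Sections~\ref{curves} and \ref{lowcodim} carry out the count, with exponents $\Gamma_1$ and $\Gamma_2$. Section~\ref{examples} constructs the examples. The two theorems are deduced in Section~\ref{dimensions}, and Section~\ref{future} states what remains open.

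\section{Preliminaries}\label{prelim}

Let $S\in\M(s,k,\gamma)$. For $a\in S$, let $\Pi_a$ be the orthogonal projection onto the tangent space at $a$, and let $\Pi_a^\perp=I-\Pi_a$. The \emph{excess} of $a$ at $x$ is
\[
e(x,a)=|x-a|^2-d(x,S)^2,
\]
so that $V_n-V_\infty=\inf_\alpha\int\min_{a\in\alpha}e(x,a)\,dP(x)$. Balls are closed. The letters $c$ and $C$ denote positive constants that may change from line to line.

\begin{fact}\label{fact}
There is $K\ge1$ with the following properties.
\begin{enumerate}
\item[(F1)] $\|\Pi_a-\Pi_b\|\le K|a-b|^\gamma$ and $|\Pi_a^\perp(b-a)|\le K|a-b|^p$ for all $a,b\in S$.
\item[(F2)] If $v$ is tangent to $S$ at $a$, then some $b\in S$ satisfies $|b-a-v|\le K|v|^p$.
\item[(F3)] For $0<\eps\le1$, at most $K\eps^{-s}$ balls of radius $\eps$ centered in $S$ cover $S$.
\end{enumerate}
At small scales these follow by writing $S$ locally as a $C^{1,\gamma}$ graph and using compactness. At the remaining scales they hold after increasing $K$. For $0<\rho\le1$, the dilate $\rho^{-1}S$ satisfies (F1) and (F2) with the same $K$, and (F3) with $K\rho^{-s}$.
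\end{fact}

\begin{lemma}
Let $a\in S$ and $|x-a|\le1$. With $C$ depending only on $K$,
\begin{equation}\label{slab}
|\Pi_a(x-a)|\le \frac{e(x,a)}{2\eps}+C\eps^\gamma\qquad(0<\eps\le1).
\end{equation}
If $a$ is a nearest point of $S$ to $x$, then
\begin{equation}\label{net}
e(x,b)\le C|a-b|^p\qquad(b\in S,\ |a-b|\le1).
\end{equation}
\end{lemma}

\begin{proof}
For $b\in S$ we have $e(x,b)=e(x,a)-2\ip{x-a}{b-a}+|b-a|^2$. Apply (F2) to a tangent vector $v$ of length $\eps$ with $\ip{x-a}v=\eps|\Pi_a(x-a)|$. This gives
\[
0\le e(x,b)\le e(x,a)-2\eps|\Pi_a(x-a)|+2K\eps^p+(1+K)^2\eps^2,
\]
and \eqref{slab} follows. At a nearest point, $e(x,a)=0$ and $\Pi_a(x-a)=0$, so \eqref{net} follows from (F1).
\end{proof}

A similarity multiplies all errors by the same factor. In proving general bounds we therefore assume
\begin{equation}\label{norm}
S\cup\supp(P)\subseteq B(0,1/4).
\end{equation}

\begin{prop}\label{elementary}
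We have $V_n-V_\infty\le Cn^{-p/s}$. If $P$ is nonsingular, then
\[
V_n-V_\infty\ge cn^{-p/(s\gamma)}.
\]
\end{prop}

\begin{proof}
The upper bound follows from \eqref{net} and (F3). For the lower bound, choose a nonzero measure $P_0\le P$ with bounded density. Let $0<H\le1$. By \eqref{slab} with $\eps=H^{1/p}$, the set $\{x\in B(0,1/4):e(x,a)\le H\}$ has volume at most $CH^{s\gamma/p}$. Take $H=cn^{-p/(s\gamma)}$ with $c$ small. Any $n$ such sets carry at most half of the mass of $P_0$, and outside them the least excess is greater than $H$.
\end{proof}

\section{Voronoi regions of the essential elements}\label{voronoi}

Let $\Omega$ be a ball containing $B(a,1/4)$ for every $a\in S$, and let $\alpha\subseteq S$ be finite and nonempty. For $a\in\alpha$, define
\[
g_a(x)=\min_{b\in\alpha\setminus\{a\}}\big(|x-b|^2-|x-a|^2\big),\qquad M_a=\{x\in\Omega:g_a(x)\ge0\},
\]
with $\min\emptyset=+\infty$. The function $g_a$ is concave, being a minimum of affine functions. The convex body $M_a$ is the Voronoi region of $a$ in $\Omega$. By John's theorem \cite{J}, there are a point $z_a$ and an ellipsoid $E_a$ centered at the origin with
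\begin{equation}\label{john}
z_a+E_a\subseteq M_a\subseteq z_a+kE_a.
\end{equation}
We write $E^\circ=\{y:\ip xy\le1\text{ for all }x\in E\}$ for the polar of $E$.

\begin{defi}
The set $\alpha$ is \emph{$h$-accurate} if $d(x,\alpha)^2\le d(x,S)^2+h$ for all $x\in\Omega$. An element $a\in\alpha$ is \emph{$h$-essential} if $g_a(w_a)\ge h$ for some $w_a\in\Omega$.
\end{defi}

Put $\theta=1-1/(2k+3)$, fix $\lambda>1$ with $\theta\lambda^k<1$, and let $\Lambda=1/(\lambda-1)$.

\begin{lemma}\label{thin}
If $\alpha$ has $N$ elements that are $h$-essential, then there is a nonempty $\alpha'\subseteq\alpha$ such that $\card(\alpha')\le\theta\card(\alpha)+N$ and $d(x,\alpha')^2\le d(x,\alpha)^2+h$ on $\Omega$.
\end{lemma}

\begin{proof}
Suppose that $a$ is not $h$-essential. The convex sets
\[
\{x\in\Omega:|x-b|^2-|x-a|^2\ge h\},\qquad b\in\alpha\setminus\{a\},
\]
have empty intersection. By Helly's theorem, so do at most $k+1$ of them. Call the corresponding points $b$ the substitutes of $a$. For each $x\in\Omega$, some substitute satisfies $|x-b|^2<|x-a|^2+h$.

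Join two inessential elements when one is a substitute of the other. A subgraph with $v$ vertices has at most $(k+1)v$ edges, so it has a vertex of degree at most $2k+2$. The graph can therefore be colored with $2k+3$ colors. Delete a largest color class from $\alpha$. All substitutes of each deleted element remain, which proves both assertions.
\end{proof}

\begin{defi}
A \emph{normalized configuration} consists of $S,\Omega,\alpha$ as above, numbers $0<h\le1$ and $L\ge1$, and a subset $\beta\subseteq\alpha$, such that:
\begin{enumerate}
\item $S$ satisfies (F1) and (F2) with constant $K$, and (F3) with constant $L$;
\item $\alpha$ is $\Lambda h$-accurate;
\item every $a\in\beta$ is $h$-essential and satisfies $1/2\le\diam M_a\le1$.
\end{enumerate}
An exponent $\nu>0$ is \emph{admissible} if $\card(\beta)\le CLh^{-\nu}$ in every normalized configuration. Here, and in all statements about normalized configurations, constants may depend only on $s,k,\gamma$ and $K$.
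\end{defi}

The required bound is trivial when $\alpha$ is a singleton, so we may assume $\card(\alpha)\ge2$ when proving admissibility.

\begin{prop}\label{reduction}
Let $\nu$ be admissible and $s/2<\nu\le k$. Assume \eqref{norm} and take $\Omega=B(0,1/2)$. For $0<h\le1$ there is an $h$-accurate set with at most $Ch^{-\nu}$ elements. Consequently, $V_n-V_\infty=O(n^{-1/\nu})$.
\end{prop}

\begin{proof}
We first show that a $\Lambda h$-accurate set $\alpha$ has at most $Ch^{-\nu}$ elements that are $h$-essential. If $a$ is such an element and $\diam M_a\le\sqrt h$, then every other $b\in\alpha$ satisfies
\[
h\le|w_a-b|^2-|w_a-a|^2\le|a-b|^2+2\sqrt h\,|a-b|.
\]
Hence $|a-b|\ge(\sqrt2-1)\sqrt h$. By (F3) there are at most $Ch^{-s/2}$ of these elements.

Every other essential element has $\rho/2<\diam M_a\le\rho$ for some dyadic $\rho\in[\sqrt h,1]$. Dilation by $\rho^{-1}$ gives a normalized configuration with parameters $h/\rho^2$ and $L=K\rho^{-s}$. Since $2\nu>s$, the number of these elements is at most
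\[
C\sum_\rho\rho^{-s}(h/\rho^2)^{-\nu}\le Ch^{-\nu}.
\]

Now put $h_i=h\lambda^{-i}$ and fix a large integer $J$. By \eqref{net} and (F3), there is a $\Lambda h_J$-accurate set $\alpha_J$ with at most $Ch_J^{-k}$ elements. For $i=J,\dots,1$, obtain $\alpha_{i-1}$ from $\alpha_i$ by Lemma~\ref{thin} with parameter $h_i$. Since $(\Lambda+1)h_i=\Lambda h_{i-1}$, each $\alpha_i$ is $\Lambda h_i$-accurate. Therefore
\[
\card(\alpha_0)\le C(\theta\lambda^k)^Jh^{-k}+Ch^{-\nu}\sum_{i=1}^J\theta^{i-1}\lambda^{i\nu}.
\]
The sum is bounded independently of $J$, and the first term tends to zero as $J\to\infty$. So there is a $\Lambda h$-accurate set with at most $Ch^{-\nu}$ elements. Replacing $h$ by $h/\max\{1,\Lambda\}$ finishes the proof.
\end{proof}

For an $h$-essential element $a$, put $x_a=(w_a+z_a)/2$ and
\[
R_a=\Big(x_a+\frac12E_a\Big)\times\Big(a+\frac h{20k}E_a^\circ\Big)\subset\R^k\times\R^k.
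\]

\begin{lemma}\label{monotone}
Let $a\ne b$ be $h$-essential. If $(x,y)\in R_a$ and $(x',y')\in R_b$, then
\[
\ip{x-x'}{y-y'}>0.
\]
\end{lemma}

\begin{proof}
The point $x$ is the midpoint of $w_a$ and a point of $M_a$. Hence $x\in\Omega$ and $g_a(x)\ge h/2$. Likewise $x'\in\Omega$ and $g_b(x')\ge h/2$. Let $\delta(z)=|z-b|^2-|z-a|^2$. Then $\delta(x)\ge h/2$ and $\delta(x')\le-h/2$, so
\[
\sigma:=\delta(x)-\delta(x')=2\ip{x-x'}{a-b}\ge h.
\]
Since $b$ is the nearest element of $\alpha$ to $x'$, we have $g_a(x')=\delta(x')\ge h/2-\sigma$. With $\tau=h/(2\sigma)$, concavity gives
\[
g_a\big(x+\tau(x'-x)\big)\ge(1-\tau)h/2+\tau(h/2-\sigma)=0.
\]
Thus $\tau(x'-x)\in M_a-M_a\subseteq2kE_a$, that is, $x-x'\in(4k\sigma/h)E_a$. It follows that $|\ip{x-x'}{y-a}|\le\sigma/5$. By symmetry, $|\ip{x-x'}{y'-b}|\le\sigma/5$. Hence
\[
\ip{x-x'}{y-y'}\ge\sigma/2-2\sigma/5>0.\qedhere
\]
\end{proof}

At scale $\eps$, we measure the region of $a$ after stretching the tangent directions. For $0<\eps\le1$, let
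\[
T_{a,\eps}=\eps^{-\gamma}\Pi_a+\Pi_a^\perp,
\]
and let $\ell_1(a,\eps)\le\dots\le\ell_k(a,\eps)$ be the semiaxes of $T_{a,\eps}E_a$. By the min--max principle for singular values, no $\ell_l(a,\eps)$ decreases when $\eps$ decreases. Moreover,
\begin{equation}\label{det}
\prod_{l=1}^k\ell_l(a,\eps)=\eps^{-s\gamma}\,\frac{\vol(E_a)}{\vol(B(0,1))}.
\end{equation}
Define the weight
\[
W(a,\eps)=\prod_{l=1}^k\min\Big\{1,\ \max\Big\{\ell_l(a,\eps),\ \frac{h\eps^{-p}}{\ell_l(a,\eps)}\Big\}\Big\}.
\]

\begin{lemma}\label{packing}
In a normalized configuration, let $h^{1/p}\le\eps\le1$. Then $c\le\ell_k(a,\eps)\le C$ for every $a\in\beta$, and
\[
\sum_{a\in\beta}W(a,\eps)\le CL\eps^{-s}.
\]
\end{lemma}

\begin{proof}
For $a\in\beta$ and $x\in M_a$, we have $|x-a|\le1$ and $e(x,a)\le\Lambda h\le\Lambda\eps^p$. By \eqref{slab},
\begin{equation}\label{bounded}
|T_{a,\eps}(x-a)|\le C\qquad(x\in M_a).
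\end{equation}
This bounds $\ell_k(a,\eps)$ from above. Since $\diam M_a\ge1/2$, \eqref{john} gives $\ell_k(a,\eps)\ge\ell_k(a,1)\ge1/(4k)$.

By (F3), it remains to bound by a constant the total weight of the elements of $\beta$ in a ball $B(o,\eps)$ with $o\in S$. Put $T=T_{o,\eps}$, and let $a$ be such an element. By (F1), $\|T-T_{a,\eps}\|\le K$. Both maps have inverses of norm at most one, so $|T\xi|$ and $|T_{a,\eps}\xi|$ agree within a factor $1+K$ for every $\xi$. The same is then true of the ordered semiaxes of $TE_a$ and $T_{a,\eps}E_a$.

Consider the map
\[
\Psi(x,y)=T(x-o)+\eps^{-p}T^{-1}(y-o).
\]
If $\Psi(x,y)=\Psi(x',y')$, then $\ip{x-x'}{y-y'}=-\eps^p|T(x-x')|^2\le0$. By Lemma~\ref{monotone}, the convex sets
\[
\Psi(R_a)=\Psi(x_a,a)+\frac12\,TE_a+\frac{h\eps^{-p}}{20k}\,(TE_a)^\circ
\]
are therefore pairwise disjoint. Their centers are bounded. Indeed, $|T(x_a-a)|\le C$ by \eqref{bounded}, while $|T(a-o)|\le\eps^{1-\gamma}\le1$, and $|T^{-1}(a-o)|\le(1+K)\eps^p$ by (F1).

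An ellipsoid and its polar have the same principal directions and reciprocal semiaxes. Hence $\Psi(R_a)$ contains a cross-polytope centered at $\Psi(x_a,a)$ whose half-diagonals are $c$ times the factors of $W(a,\eps)$. These cross-polytopes are disjoint and lie in $B(0,C)$. Comparing volumes proves the claim.
\end{proof}

\section{Constrained quantization when the constraint is a curve}\label{curves}

The following count is sharp for curves. Its proof works for every $s$, so we give it in that generality.

\begin{theorem}\label{count1}
For $0<\gamma<1$, the exponent $\Gamma_1/2$ is admissible.
\end{theorem}

\begin{proof}
Take a normalized configuration. For $0\le i\le m$, put
\[
u_i=\bar q^{\,i},\qquad \eps_i=h^{(1-u_i)/p}.
\]
Then $1=\eps_0\ge\dots\ge\eps_m\ge h^{1/p}$ and $h\eps_i^{-p}=h^{u_i}$. Since $\bar q/(1-\bar q)=s(1-\gamma)/p$, summing a geometric series gives
\begin{equation}\label{geom}
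\prod_{l=i+1}^m h^{u_l}=h^{s(1-\gamma)(u_i-u_m)/p}=(\eps_m/\eps_i)^{s(1-\gamma)}.
\end{equation}

Define the \emph{type} of $a\in\beta$ as the largest $i\in\{1,\dots,m\}$ with $\ell_i(a,\eps_i)\le h^{u_i}$, and as $0$ if there is no such index. Let $a$ have type $i$. The first $i$ factors of $W(a,\eps_i)$ equal one. By Lemma~\ref{packing}, the last factor is at least $c$ and all semiaxes are at most $C$. Hence
\[
W(a,\eps_i)\ge c\prod_{l=i+1}^m\ell_l(a,\eps_i).
\]
Each of the $k$ ratios $\ell_l(a,\eps_m)/\ell_l(a,\eps_i)$ is at least one, and by \eqref{det} their product is $(\eps_i/\eps_m)^{s\gamma}$. Also, for $i<l\le m$, the maximality of $i$ gives
\[
\ell_l(a,\eps_m)\ge\ell_l(a,\eps_l)>h^{u_l}.
\]
Together with \eqref{geom}, these facts yield
\[
W(a,\eps_i)\ge c\,(\eps_m/\eps_i)^{s\gamma}\prod_{l=i+1}^m h^{u_l}=c\,(\eps_m/\eps_i)^s.
\]
By Lemma~\ref{packing} at scale $\eps_i$, at most $CL\eps_m^{-s}=CLh^{-\Gamma_1/2}$ elements have type $i$. There are only $k$ types.
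\end{proof}

\section{Constrained quantization when the constraint has low codimension}\label{lowcodim}

The second count also holds for all $s$ and $k$, and it is sharp for $k\le2s+1$. It rests on a lower bound for the thickness of an essential region.

\begin{lemma}\label{thick}
In a normalized configuration, $\ell_1(a,\sqrt h)\ge ch^q$ for every $a\in\beta$.
\end{lemma}

\begin{proof}
Let $z=(w_a+a)/2$, so that $B(z,1/8)\subseteq\Omega$. For $b\in\alpha\setminus\{a\}$, the function $x\mapsto|x-b|^2-|x-a|^2$ is affine. Averaging its values at $w_a$ and $a$ gives
\begin{equation}\label{midpoint}
|z-b|^2-|z-a|^2\ge\tfrac12\big(h+|a-b|^2\big).
\end{equation}
Put $c_0=1/(4+4K)\le1/8$, and suppose that $|T_{a,\sqrt h}\,\xi|\le c_0h^q$. Then $z+\xi\in\Omega$. Since $q+\gamma/2=1/2$, we have $|\Pi_a\xi|\le c_0\sqrt h$ and $|\Pi_a^\perp\xi|\le c_0h^q$. Using (F1), the identity $q+p/2=1$ and the weighted arithmetic--geometric mean inequality, we obtain
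\[
2|\ip\xi{a-b}|\le2c_0\big(\sqrt h\,|a-b|+Kh^q|a-b|^p\big)\le\tfrac12\big(h+|a-b|^2\big).
\]
By \eqref{midpoint}, $z+\xi\in M_a$. Thus $T_{a,\sqrt h}M_a$ contains a ball of radius $c_0h^q$, and \eqref{john} gives $k\ell_1(a,\sqrt h)\ge c_0h^q$.
\end{proof}

\begin{theorem}\label{count2}
The exponent $\Gamma_2/2$ is admissible.
\end{theorem}

\begin{proof}
Take $\eps=\sqrt h$, so that $\eps\ge h^{1/p}$ and $h\eps^{-p}=h^q$. By Lemma~\ref{thick}, the $l$th factor of $W(a,\eps)$ is at least $ch^q/\ell_l(a,\eps)$. We use this for $l\le m$, and we use $\ell_k(a,\eps)\ge c$ for the last factor. By \eqref{det},
\[
W(a,\eps)\ge\frac{c\,h^{qm}}{\prod_{l=1}^m\ell_l(a,\eps)}\ge\frac{c\,h^{qm+s\gamma/2}}{\vol(E_a)}.
\]
Lemma~\ref{packing} now gives
\[
\sum_{a\in\beta}\frac1{\vol(E_a)}\le CLh^{-qm-sp/2}=CLh^{-\Gamma_2}.
\]
On the other hand, the regions $M_a$ with $a\in\beta$ have disjoint interiors and lie within distance one of $S$. Hence $\sum_{a\in\beta}\vol(E_a)\le CL$. The Cauchy--Schwarz inequality gives $\card(\beta)^2\le CL^2h^{-\Gamma_2}$.
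\end{proof}

\section{Constrained quantization when the support is a cube}\label{examples}

In this section $0<\gamma<1$, and $P$ is uniform on the cube
\[
Q=[0,4k]^m\times[-6k,-2k].
\]
Let $\mathbf e=(0,\dots,0,1)\in\R^k$. Both examples start as graphs and are closed up in the same way. Suppose that $f:\R^s\to\R^k$ is locally $C^{1,\gamma}$ and that $f_l(t)=t_l$ for $l\le s$. Given $R\ge1$, let $\Sigma$ be the smooth boundary of a convex body in $\R^s\times[0,\infty)$ such that $[-R,R]^s\times\{0\}\subset\Sigma$. The map $(t,z)\mapsto f(t)+z\mathbf e$ is an embedding, so
\[
S(f,R)=\{f(t)+z\mathbf e:(t,z)\in\Sigma\}
\]
is an embedded sphere in $\M(s,k,\gamma)$.

\begin{prop}\label{small}
There is an embedded sphere $S\in\M(s,k,\gamma)$, disjoint from $Q$, with $D(P;S)=2s\gamma/p$.
\end{prop}

\begin{proof}
Let $\mathcal C\subset[0,1]$ be the symmetric two-part Cantor set with ratio $2^{-1/\gamma}$, and let $F$ be its staircase function. Then $F$ is $\gamma$-H\"older and $F(1-u)=1-F(u)$. The set $\mathcal C$ has $\eps$-nets with $O(\eps^{-\gamma})$ points.

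Let $g$ be the $1$-periodic function with $g(0)=0$ and $g'(u)=F(u)-u$ on $[0,1]$. It is $C^{1,\gamma}$, it satisfies $|g|,|g'|\le1$, and $g''=-1$ outside $\mathcal C+\mathbb Z$. Put
\[
f(t)=(t,0,\dots,0)+\Big(\sum_{l=1}^sg(t_l)\Big)\mathbf e,\qquad S=S(f,R).
\]
For $x\in Q$ we have $f_k(t)-x_k\ge2k-s\ge3$. In particular, $S\cap Q=\emptyset$.

Take $R$ so large that, for every $x\in Q$, all points $f(t)+z\mathbf e$ with $t\notin(-R,R)^s$ are farther from $x$ than $f(0)$ is. Decreasing $z$ decreases the distance to $x$. A nearest point of $S$ to $x$ is therefore of the form $f(t)$ with $t\in(-R,R)^s$. If some $t_l\notin\mathcal C+\mathbb Z$, then
\[
\frac12\frac{\partial^2}{\partial t_l^2}|x-f(t)|^2=1+g'(t_l)^2-(f_k(t)-x_k)<0,
\]
which is impossible at a minimum.

All nearest points thus lie in a subset of $S$ that has $\eps$-nets with $O(\eps^{-s\gamma})$ points. After a rescaling, \eqref{net} gives $V_n-V_\infty=O(n^{-p/(s\gamma)})$. Proposition~\ref{elementary} gives the reverse estimate.
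\end{proof}

\begin{theorem}\label{large}
Let $k\ge s+2$. There is an embedded sphere $S\in\M(s,k,\gamma)$, disjoint from $Q$, such that
\[
V_n-V_\infty\ge c\,n^{-2/\Gamma}(\log n)^{-C}\qquad(n\ge2).
\]
\end{theorem}

\begin{proof}
We build a convex hypersurface and an $s$-dimensional graph that winds through pieces of it.

\emph{Step 1: the parameters.} For $j\ge1$, let
\[
I_j=\Big[\frac1{j+1},\frac1j\Big],\qquad \kappa=|I_j|=\frac1{j(j+1)},\qquad h=2^{-j}.
\]
For $0\le i\le m$, define the following numbers, whose dependence on $j$ is suppressed:
\begin{gather*}
N_i=\lceil h^{-q^i/2}\rceil,\qquad \omega_0=1,\qquad \omega_{i+1}=4\omega_iN_i+1,\\
A_0=1,\qquad A_i=\kappa h^{1-q^i}\quad(i\ge1).
\end{gather*}
Each $\omega_i$ is odd. Since $(1+q+\dots+q^{i-1})/2=(1-q^i)/p$, we have $\omega_i\le Ch^{-(1-q^i)/p}$. Consequently,
\begin{equation}\label{parameters}
A_i\le1\ \text{ and }\ A_iN_i^{-2}\le h\quad(i\ge0),\qquad A_i\omega_i^p\le C\kappa\quad(i\ge1).
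\end{equation}

Let $\mu_i:\R\to(0,1]$ equal $A_i$ on the interior of each $I_j$, and $1$ elsewhere. Let $\zeta_0(u)=u$. For $i\ge1$, let $\zeta_i(u)=0$ for $u\le0$, let $\zeta_i(u)=1$ for $u\ge1$, and let
\[
\zeta_i\Big(\frac1{j+1}+\kappa v\Big)=\frac1{j+1}+\kappa\sin^2\Big(\frac{\pi\omega_iv}2\Big)\qquad(0\le v\le1).
\]
These functions are continuous and fix the endpoints of each $I_j$. On $I_j$, the function $\zeta_i$ is $2\omega_i$-Lipschitz. It has $\omega_i$ monotone branches there, each mapping an interval of length $\kappa/\omega_i$ onto $I_j$.

Write each $l\in\{1,\dots,m\}$ as $l=s\,i(l)+r(l)$ with $1\le r(l)\le s$. Define $y:\R^m\to\R^k$ and $\zeta:\R^s\to\R^m$ by
\begin{gather*}
y_l(\xi)=\int_0^{\xi_l}\mu_{i(l)}(u)\,du\quad(l\le m),\qquad y_k(\xi)=\sum_{l=1}^m\int_0^{\xi_l}u\,\mu_{i(l)}(u)\,du,\\
\zeta(t)=\big(\zeta_{i(l)}(t_{r(l)})\big)_{1\le l\le m}.
\end{gather*}
Put $f=y\circ\zeta$. Its first $s$ coordinates are $t_1,\dots,t_s$, and $f_k\ge0$.

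\emph{Step 2: regularity.} Apart from the polynomials coming from $i=0$, the coordinates of $f$ are sums of the one-variable functions
\[
\chi(u)=\int_0^{\zeta_i(u)}v^\iota\mu_i(v)\,dv,\qquad i\ge1,\quad\iota\in\{0,1\}.
\]
On $I_j$ we have $\chi'=A_i\zeta_i^\iota\zeta_i'$. By \eqref{parameters},
\[
|\chi'|\le CA_i\omega_i\le C\kappa\omega_i^{-\gamma},\qquad|\chi''|\le CA_i\omega_i^2/\kappa\le C\omega_i^{1-\gamma}.
\]
For $u,u'\in I_j$ it follows that
\[
|\chi'(u)-\chi'(u')|\le C\omega_i^{-\gamma}\min\{1,\omega_i|u-u'|\}\le C|u-u'|^\gamma,
\]
with $C$ independent of $j$. The derivative vanishes at the endpoints of each $I_j$ and outside $[0,1]$, and it tends to zero at the origin. Hence $\chi$ is $C^{1,\gamma}$ on $\R$. We take $S=S(f,1)$, which is disjoint from $Q$ because $f_k\ge0$.

\emph{Step 3: density.} We claim that for every $\xi\in I_j^m$ there is $t\in I_j^s$ with
\begin{equation}\label{dense}
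|\zeta_{i(l)}(t_{r(l)})-\xi_l|\le\kappa/N_{i(l)}\qquad(1\le l\le m).
\end{equation}
The coordinates $t_r$ can be chosen separately, so fix $r$. We construct nested intervals $J_i\subseteq I_j$ with $|J_i|\ge\kappa/(2\omega_iN_i)$ such that \eqref{dense} holds for $l=si+r$ whenever $t_r\in J_i$.

Take for $J_0$ an interval of length $\kappa/N_0$ containing $\xi_r$. Suppose that $J_i$ has been chosen and $s(i+1)+r\le m$. Since $|J_i|\ge2\kappa/\omega_{i+1}$, it contains the domain of a whole branch of $\zeta_{i+1}$. Choose a subinterval of $I_j$ of length $\kappa/N_{i+1}$ containing $\xi_{s(i+1)+r}$, and let $J_{i+1}$ be its preimage under this branch. The Lipschitz bound gives the required length. Any $t_r$ in the last interval will do.

\emph{Step 4: the excess.} For $\xi,\xi'\in\R^m$, put
\[
\Delta(\xi,\xi')=\ip{(\xi,-1)}{y(\xi)-y(\xi')}=\sum_{l=1}^m\int_{\xi_l'}^{\xi_l}(\xi_l-u)\mu_{i(l)}(u)\,du.
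\]
Every term of the sum is nonnegative. For $\xi\in I_j^m$ and $\tau\in[3k,3k+1]$, let
\[
x=X(\xi,\tau)=y(\xi)+\tau(\xi,-1).
\]
Since $0\le y_l(\xi)\le1$ for $l\le m$ and $0\le y_k(\xi)\le m/2$, we have $x\in Q$. Every point of $S$ has the form $a=y(\xi')+z\mathbf e$ with $z\ge0$. For all points of this form,
\begin{equation}\label{identity}
|x-a|^2-|x-y(\xi)|^2=|a-y(\xi)|^2+2\tau\big(\Delta(\xi,\xi')+z\big).
\end{equation}
For the point $a=f(t)$ given by \eqref{dense}, the right side is at most
\begin{equation}\label{near}
C\sum_{l=1}^mA_{i(l)}\big(\kappa/N_{i(l)}\big)^2\le C_1\kappa^2h=:H,
\end{equation}
by \eqref{parameters}. Thus $d(x,S)^2\le|x-y(\xi)|^2+H$.

Now fix $\xi'\in\R^m$, and let $\bar\xi_l$ be the point of $I_j$ nearest to $\xi_l'$. For $\xi\in I_j^m$,
\[
\Delta(\xi,\xi')\ge\frac12\sum_{l=1}^mA_{i(l)}(\xi_l-\bar\xi_l)^2.
\]
Hence the set $\{\xi\in I_j^m:\Delta(\xi,\xi')\le H\}$ has volume at most
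\[
\prod_{l=1}^m2\sqrt{2H/A_{i(l)}}\le C\prod_{l=1}^m\kappa^{1/2}h^{q^{i(l)}/2}=C\kappa^{m/2}h^{\Gamma/2}.
\]
Let $\alpha\subseteq S$ have at most $n$ elements, where
\begin{equation}\label{few}
n\le c_1\kappa^{m/2}h^{-\Gamma/2}
\end{equation}
and $c_1$ is small. Then there is a measurable set $G\subseteq I_j^m$ of volume at least $\kappa^m/2$ such that $\Delta(\xi,\xi')>H$ for all $\xi\in G$ and all $y(\xi')+z\mathbf e\in\alpha$. By \eqref{identity}, $e(x,a)\ge H$ for all $a\in\alpha$ and all $x\in X(G\times[3k,3k+1])$.

\emph{Step 5: integration.} By \eqref{identity}, $y(\xi)$ is the unique nearest point of $y(\R^m)$ to $X(\xi,\tau)$. Since $y$ is injective, so is $X$. In the interior of its domain, $X$ is smooth and
\[
|\det DX|=\prod_{l=1}^m(A_{i(l)}+\tau)\cdot\Big(1+\sum_{l=1}^m\frac{A_{i(l)}\xi_l^2}{A_{i(l)}+\tau}\Big)\ge1.
\]
Therefore \eqref{few} implies $V_n-V_\infty\ge c\kappa^{m+2}h$. Given $n\ge2$, take the least $j$ for which \eqref{few} holds. Then $j\le C\log n$, and minimality gives $h^{-\Gamma/2}\le Cn(\log n)^m$. The stated estimate follows.
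\end{proof}

\section{Quantization dimensions and quantization coefficients}\label{dimensions}

The arithmetic--geometric mean inequality gives $(1+(s-1)q)/s\ge q^{(s-1)/s}$, so $\bar q^{\,s}\le q$. As $\Gamma_1=s(1-\bar q^{\,m})/(1-q)$, it follows that $\Gamma_1\ge s$. Both $\Gamma$ and $\Gamma^*$ therefore equal $s$ if $\gamma=1$ or $k=s+1$, and both exceed $s$ otherwise. Any cube can be mapped to $Q$ by a similarity.

\begin{proof}[Proof of Theorem~\ref{general}]
If $\gamma=1$, Proposition~\ref{elementary} gives $\overline D\le s$ for all $P$, and $D=s$ for nonsingular $P$. Assume now that $\gamma<1$.

By Theorems~\ref{count1} and \ref{count2}, the exponent $\Gamma^*/2$ is admissible, and so is every larger one. If $k\ge s+2$, Proposition~\ref{reduction} applies with $\nu=\Gamma^*/2$. If $k=s+1$, apply it with $\nu>s/2$ and let $\nu\to s/2$. This proves (1).

When $\Gamma>s$, part (2) follows from Theorem~\ref{large}. When $\Gamma=s$, take a round sphere.

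For every $\gamma<1$, Proposition~\ref{small} gives an example with $D<s$. Together with (1), (2) and the case $\gamma=1$, this proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We have $\Gamma_1=\Gamma$ if $s=1$, and $\Gamma_2=\Gamma$ if $k\le2s+1$. Part (1) therefore follows from Theorem~\ref{general} and Proposition~\ref{elementary}.

For (2), let $\gamma\le\gamma'<1$, so that $\M(s,k,\gamma')\subseteq\M(s,k,\gamma)$. Proposition~\ref{small} realizes the value $2s\gamma'/(1+\gamma')$. If $k\ge s+2$, Theorem~\ref{large} and part (1), both applied with $\gamma'$, realize the value $\Gamma(s,k,\gamma')$. Both expressions are continuous in $\gamma'$ and tend to $s$ as $\gamma'\to1$. A round sphere realizes $s$ itself, so the whole interval is covered.
\end{proof}

\begin{cor}\label{hull}
Let $\gamma<1$ and $k\ge s+2$, and assume that $s=1$ or $k\le2s+1$. For $S\in\M(s,k,\gamma)$ and $0<h\le1$, the convex hull of $S$ is within Hausdorff distance $h$ of the convex hull of $O(h^{-\Gamma/2})$ points of $S$. No smaller exponent works for all such $S$.
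\end{cor}

\begin{proof}
Assume \eqref{norm}, and take an $(h/2)$-accurate set $\alpha$ from Proposition~\ref{reduction}. For a unit vector $u$, let $a$ maximize $\ip u\cdot$ on $S$. Then $a$ is nearest to $x=a+u/4\in\Omega$. Some $b\in\alpha$ satisfies
\[
e(x,b)=|a-b|^2+\tfrac12\ip u{a-b}\le h/2.
\]
So the support functions of $S$ and $\alpha$ differ by at most $h$ on unit vectors.

For sharpness, take $S$ from Theorem~\ref{large} and assume \eqref{few}. For $\xi\in G$, the bound \eqref{near} shows that the two support functions differ by at least $H/2$ at the vector $(\xi,-1)$, whose length is at most $\sqrt k$. Letting $j\to\infty$ excludes every smaller exponent.
\end{proof}

\begin{remark}
In \cite[Sections~3 and 6]{PR}, the value $D=2$ is reported for the uniform distribution on $[0,2]\times\{0\}$, with the segment from $(0,0)$ to $(2,2\sqrt3)$ as the constraint. That value needs correction. Orthogonal projection sends this distribution to the uniform distribution on a subsegment of length one, and $V_\infty=\frac12\int_0^2\frac34x^2\,dx=1$. Hence $V_n=1+1/(12n^2)$ and $D=1$.
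\end{remark}

\subsection{Observations and Conclusions}
\begin{enumerate}
\item For nonsingular $P$, the dimensions given by closed $C^{1,\gamma}$ curves fill $[2\gamma/(1+\gamma),\,1]$ in the plane and $[2\gamma/(1+\gamma),\,(3-\gamma)/2]$ in $\R^3$. Theorem~\ref{main} covers every $s$ when $k\le5$.
\item The $D$-dimensional lower and upper quantization coefficients are the lower and upper limits of $n^{2/D}(V_n-V_\infty)$. For nonsingular $P$, the lower coefficient at $D=2s\gamma/p$ is positive. If $\gamma<1$ and $k\ge s+2$, the upper coefficient at $D=\Gamma^*$ is finite.
\item If $\supp(P)\cap S=\emptyset$, then $d(x,\alpha)^r-d(x,S)^r$ is comparable to $d(x,\alpha)^2-d(x,S)^2$ on $\supp(P)$ for every $r>0$. The dimensions of order $r$ defined in \cite{PR} are then $r/2$ times the ones studied here.
\end{enumerate}

\section{Future Directions}\label{future}

We have not determined the largest dimension when $s\ge2$, $k>2s+1$ and $\gamma<1$. The first such case is that of surfaces in $\R^6$. By Theorem~\ref{general}, the supremum of $\overline D$ lies between $\Gamma$ and $\Gamma^*$, and
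\[
\big(1-q^{\lfloor(k-1)/s\rfloor}\big)\frac{2s}{1+\gamma}\le\Gamma\le\Gamma^*<\frac{2s}{1+\gamma}.
\]
We conjecture that the supremum is always $\Gamma$. A version of Lemma~\ref{thick} that can be iterated at smaller scales would be a natural route to a proof.

We also do not know whether one fixed constraint can have a positive $\Gamma$-dimensional lower coefficient when $\Gamma>s$, since Theorem~\ref{large} loses a power of $\log n$. Finally, our examples have full-dimensional support. It would be interesting to find the sharp exponents when the dimension and smoothness of the support are prescribed as well.

\end{document}
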